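\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title[Metrizing Distinguishability]{Metrizing Distinguishability:\\ The Competitive Exponent of Closeness Testing Is $7/6$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A closeness test decides from samples whether two discrete distributions coincide. In the competitive model, one test must detect every pair of distributions that some label-invariant test, tailored to that pair, detects with $n$ samples. Nothing is assumed about the support sizes or about the distance between the distributions. Acharya, Das, Jafarpour, Orlitsky, Pan and Suresh showed in 2012 that $\tilde O(n^{3/2})$ samples suffice for this task and that $\tilde\Omega(n^{7/6})$ are needed. We close this gap. The answer is $\Theta(n^{7/6})$, without logarithmic factors, and the same holds for competitive classification. We replace the integral probability metric that defines the problem with a maximum mean discrepancy whose square can be estimated without bias from batches of random size. Our main structural result shows that, apart from an easily estimated contribution of the rare symbols, one such discrepancy bounds the power of all label-invariant tests. Its kernel has $O(n^{1/3})$ blocks, and the unbiased estimator pays only for the square root of this number.
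\end{abstract}

\maketitle

\section{Introduction}
Many statistical questions ask whether a categorical outcome has the same distribution in two populations. An auditor who checks a decision rule for statistical parity faces this question, and so does a linguist who compares the vocabularies of two texts. The worst case is well understood. If the two distributions live on $k$ symbols and are either equal or $\varepsilon$-far in total variation, then $\Theta(\max\{k^{2/3}\varepsilon^{-4/3},k^{1/2}\varepsilon^{-2}\})$ samples are necessary and sufficient~\cite{batu,chan}. Often, however, neither $k$ nor $\varepsilon$ is known, and the pair at hand is much easier than the worst one.

The competitive model of Acharya et al.~\cite{adjop,adjops} dispenses with both parameters. Its benchmark is the best test that is designed with full knowledge of the two distributions but ignores the names of the symbols. If this test needs $n$ samples, how many are needed by a test that knows nothing? In~\cite{adjops} the answer was located between $\tilde\Omega(n^{7/6})$ and $\tilde O(n^{3/2})$, both for closeness testing and for the related problem of classification. To our knowledge, the correct exponent has remained open since then.

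\medskip
\paragraph{\textbf{Contributions.}}
We prove that the answer is $\Theta(n^{7/6})$ for both problems. The main step is the upper bound, and it has a parallel in the work of Rychener, Ta\c{s}kesen and Kuhn~\cite{rtk} on fair learning. They note that statistical parity is defined through an integral probability metric (IPM) whose empirical version is biased. They therefore pass to a squared maximum mean discrepancy (MMD), which they estimate without bias from random batches. The competitive benchmark is also governed by an IPM, which is generated by all label-invariant tests. We show that it is bounded by an explicit MMD and a term that involves only rare symbols, up to a small additive constant. The kernel is block diagonal with $O(n^{1/3})$ blocks, and it depends on the unknown distributions. As this dependence is polynomial, the squared MMD still has an unbiased estimator. If one uses of the order of $tn$ samples and the two distributions coincide, then this estimator has standard deviation $O(n^{1/6}/t)$. This is the origin of the exponent $7/6$. We also give a short proof of the lower bound that loses no logarithmic factors.

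\medskip
\paragraph{\textbf{Related work.}}
The first competitive closeness test~\cite{adjop} is based on pattern maximum likelihood. Han and Shiragur~\cite{hs} sharpened the competitive analysis of this method for estimation problems. Their bounds inflate the error probability by a factor of roughly $\exp(n^{1/3})$, which points to the exponent $4/3$ rather than $7/6$. Other instance-dependent guarantees are known for identity testing~\cite{vv}, for closeness testing at a prescribed distance~\cite{dk} and for uniformity testing~\cite{bcw}. Sublinear sample sizes have also been studied in fairness audits with many groups~\cite{paes} and in distribution-free regression~\cite{lb}.

Several of our tools are borrowed. Unbiased estimators of squared MMDs are due to Gretton et al.~\cite{gretton}. Our batches have Poisson sizes, as is customary in distribution testing, whereas those of~\cite{rtk} are defined by a stopping rule. Grouping symbols with a pilot sample and estimating moments within each group is the local moment matching technique of Han, Jiao and Weissman~\cite{hjw}. Our treatment of rare symbols parallels that of Valiant~\cite{valiant}. Randomly permuted product distributions have been compared with i.i.d.\ distributions by Roos~\cite{roos} and by Han and Niles-Weed~\cite{hnw}. We need to compare two permuted products with each other, and the error must vanish when they coincide because it is summed over $n^{1/3}$ blocks. This comparison (Proposition~\ref{prop:class}) is the technical core of the paper.

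Section~\ref{sec:model} states the problem and the main theorem. Section~\ref{sec:mmd} relates label-invariant tests to MMDs, Section~\ref{sec:test} constructs the competitive test, and Section~\ref{sec:end} discusses limitations. All proofs are given in the appendix.

\medskip
\paragraph{\textbf{Notation.}}
The alphabet is $\mc X=\{1,2,\ldots\}$, and $[k]=\{1,\ldots,k\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The Hellinger distance $H$ between finite measures on a countable set is defined by $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. It is a metric that does not increase under Markov kernels. For probability measures, $H^2$ is subadditive over products, and we have $\TV\le H\le\sqrt2$, $H^2\le\chi^2$ and $\TV\le\frac12\sqrt{\chi^2}$, where $\TV$ is the total variation distance and $\chi^2$ is the chi-squared divergence.

\section{Competitive Testing and Classification}\label{sec:model}
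Let $p$ and $q$ be probability distributions on $\mc X$. All draws are independent, and all decision rules may be randomized.

\begin{definition}[Tests and classifiers]
A \emph{test} of size $n$ receives $n$ draws from each of $p$ and $q$ and either accepts or rejects. It is \emph{valid} if it rejects with probability at most $1/3$ whenever $p=q$. It \emph{detects} a pair $(p,q)$ if it rejects with probability at least $2/3$ under that pair.

A \emph{classifier} of size $n$ also receives a third sequence of $n$ draws, which come either all from $p$ or all from $q$. It \emph{separates} $(p,q)$ if it names the source of the third sequence with probability at least $2/3$ in both cases.

A test or classifier is \emph{symmetric} if the distribution of its output is unchanged when the same bijection of $\mc X$ is applied to all of its inputs.
\end{definition}

\begin{definition}[Competitive sample complexity]
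Let $n_{\rm test}(p,q)$ be the smallest size of a valid symmetric test that detects $(p,q)$. Then $N_{\rm test}(n)$ is the smallest size of a single valid test that detects all pairs with $n_{\rm test}(p,q)\le n$. Likewise, let $n_{\rm cl}(p,q)$ be the smallest size of a symmetric classifier that separates $(p,q)$. Then $N_{\rm cl}(n)$ is the smallest size of a single classifier that separates all pairs with $n_{\rm cl}(p,q)\le n$.
\end{definition}

Symmetry is what makes the benchmark meaningful. Without it, any two distributions with disjoint supports could be told apart from one draw, however large the supports are.

\begin{theorem}[Competitive exponent]\label{thm:main}
There are absolute constants $c,C>0$ such that, for all sufficiently large $n$,
\[
 c\,n^{7/6}\le N_{\rm test}(n)\le C\,n^{7/6}\qquad\text{and}\qquad c\,n^{7/6}\le N_{\rm cl}(n)\le C\,n^{7/6}.
\]
\end{theorem}

The two problems are closely related, as was already observed in~\cite{adjops}. We use the following form of this relation.

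\begin{lemma}[Tests versus classifiers]\label{lem:equiv}
For all $p\ne q$ we have $n_{\rm cl}(p,q)\le n_{\rm test}(p,q)\le216\,n_{\rm cl}(p,q)$. In addition, $N_{\rm cl}(n)\le N_{\rm test}(216n)$.
\end{lemma}

The next example shows how a symmetric test can profit from knowing the distributions.

\begin{example}[Frequencies reveal names]\label{ex:hard}
Let $k$ be even, and set $Z=k(3k+1)/2$. Let $\Sigma$ be the set of all $\sigma\in\{-1,1\}^k$ with $\sigma_{2j}=-\sigma_{2j-1}$ for $j\in[k/2]$. For $\sigma\in\Sigma$ define two distributions on $[k]$ by
\[
 q_i=\frac{k+i}{Z}\qquad\text{and}\qquad p^\sigma_i=q_i+\frac{\sigma_i}{Z\sqrt k}.
\]
With a large multiple of $k^3$ draws from $q$, most symbols can be identified from their frequencies. A symmetric test that knows $\sigma$ can then look for a deviation in this one direction. A test that does not know $\sigma$ must search in $k/2$ dimensions, which costs a factor of order $\sqrt k$. \qed
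\end{example}

\begin{proposition}[Lower bound]\label{prop:lower}
In Example~\ref{ex:hard} we have $n_{\rm test}(p^\sigma,q)\le2\cdot10^4k^3$ for every $\sigma\in\Sigma$. Any valid test that detects all of these pairs, and any classifier that separates all of them, has size greater than $k^{7/2}/10$.
\end{proposition}

The exponent of this lower bound is due to~\cite{adjops}, and our proof uses the standard mixture argument of~\cite{paninski}. The rest of the paper shows that no family of pairs is harder.

\section{Symmetric Tests and Maximum Mean Discrepancies}\label{sec:mmd}
A \emph{batch of intensity $n$} consists of $\Poi(n)$ draws from $p$ and, independently, $\Poi(n)$ draws from $q$. The numbers $X_i\sim\Poi(np_i)$ and $Y_i\sim\Poi(nq_i)$ of occurrences of the symbols $i\in\mc X$ are then mutually independent. The \emph{profile} of the batch is the multiset of all nonzero pairs $(X_i,Y_i)$.

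\begin{definition}[Profile distance]
Set $r=(p+q)/2$. The profile distance $d_n(p,q)$ is the total variation distance between the laws of the profile of a batch of intensity $n$ under $(p,q)$ and under $(r,r)$.
\end{definition}

Thus $d_n$ compares two laws of a batch in the IPM generated by all $[0,1]$-valued functions of the profile.

\begin{lemma}[Detectable pairs have distant profiles]\label{lem:profile}
If $n\ge16$ and $n_{\rm test}(p,q)\le n$, then $d_{2n}(p,q)\ge1/4$.
\end{lemma}

From now on we fix $n$, set $c_0=10^{-3}$ and write
\[
 \lambda_i=n(p_i+q_i)\qquad\text{and}\qquad\Delta_i=n(p_i-q_i),
\]
so that $\sum_i\lambda_i=2n$. We denote the law of $(X_i,Y_i)$ by $P_i$ under $(p,q)$ and by $R_i$ under $(r,r)$. The total $T_i=X_i+Y_i$ follows $\Poi(\lambda_i)$ in both cases. Two symbols are hard to tell apart if their values of $\lambda_i$ differ by much less than a standard deviation of $T_i$. This suggests the following definition.

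\begin{definition}[Narrow partition]\label{def:narrow}
Consider a partition of $\mc X$ into a set $G_0$ of \emph{rare} symbols and a finite family $\mc G$ of nonempty finite \emph{classes}. Each class $G$ has a \emph{center} $\mu_G\ge c_0$, and for $i\in G$ we set
\[
 u_i=\frac{\lambda_i-\mu_G}{\sqrt{\mu_G}}\qquad\text{and}\qquad v_i=\frac{\Delta_i}{\sqrt{\mu_G}}.
\]
The partition is \emph{$\eta$-narrow} for $(p,q)$ if $\lambda_i\le2c_0$ for all $i\in G_0$, and if $|u_i|,|v_i|\le\eta|G|^{-1/16}$ for all $G\in\mc G$ and $i\in G$.
\end{definition}

Such a partition induces a positive semidefinite kernel $\kappa$ on $\mc X$. We set
\[
 \kappa(i,j)=\frac{n^2}{\mu_G}\left(\frac1{|G|}\sum_{a=0}^3(u_iu_j)^a+\frac{\one_{i=j}}{\sqrt{|G|}}\right)
\]
if $i$ and $j$ belong to the same class $G\in\mc G$, and $\kappa(i,j)=0$ otherwise. The MMD between $p$ and $q$ with respect to $\kappa$ is the number $M\ge0$ with $M^2=\sum_{i,j}\kappa(i,j)(p_i-q_i)(p_j-q_j)$. Equivalently,
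\begin{equation}\label{eq:mmd}
 M^2=\sum_{G\in\mc G}m_G,\qquad\text{where}\qquad m_G=\frac1{|G|}\sum_{a=0}^3\Big(\sum_{i\in G}u_i^av_i\Big)^2+\frac1{\sqrt{|G|}}\sum_{i\in G}v_i^2 .
\end{equation}

The rare symbols are summarized by their expected profile $\Lambda(z)=\sum_{i\in G_0}P_i(z)$, which is a finite measure on the pairs $z=(x,y)\ne(0,0)$ of nonnegative integers. Let $\mathsf S$ be the Markov kernel that reassigns each occurrence of a symbol to one of the two populations by a fair coin, that is,
\[
 (\mathsf S\Lambda)(x,y)=2^{-(x+y)}\binom{x+y}{x}\sum_{x'+y'=x+y}\Lambda(x',y').
\]
Then $\mathsf SP_i=R_i$. We set $D=H(\Lambda,\mathsf S\Lambda)$. Both $M$ and $D$ vanish if $p=q$.

\begin{theorem}[An MMD bounds the profile distance]\label{thm:metrize}
There are absolute constants $\eta\in(0,10^{-3}]$ and $C_1>0$ such that, for every $n$, every pair $(p,q)$ and every partition that is $\eta$-narrow for $(p,q)$,
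\[
 d_n(p,q)\le0.06+D+C_1M.
\]
\end{theorem}

We fix this value of $\eta$ and simply call a partition narrow if it is $\eta$-narrow.

\begin{remark}[Interpretation of the kernel]
The term with $a=0$ in~\eqref{eq:mmd} compares the masses that $p$ and $q$ assign to a class, which is the signal used in Example~\ref{ex:hard}. The terms with $a=1,2,3$ reflect that a frequency carries some information on the identity of a symbol even within its class. The diagonal term accounts for deviations whose signs cancel. \qed
\end{remark}

\section{Construction of a Competitive Test}\label{sec:test}
By Theorem~\ref{thm:metrize}, it suffices to find a narrow partition with few classes and to estimate $M^2$ and $D$ to constant accuracy. Throughout this section, $t\ge n^{1/6}$ is an integer.

\subsection{Finding a Narrow Partition}
Draw a pilot batch of intensity $tn$, and use its counts to define $\hat\lambda_i=(X_i+Y_i)/t$ and $\hat\Delta_i=(X_i-Y_i)/t$. Set $G_0=\{i:\hat\lambda_i\le c_0\}$, and split the other symbols into classes as follows.
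\begin{enumerate}
\item[(i)] Each symbol with $\hat\lambda_i>n^{2/3}$ forms a class by itself.
\item[(ii)] For $j\ge1$ set $b_j=4^{-j}n^{2/3}$, and cut $(b_j,4b_j]$ into as few intervals of length at most $\frac\eta2\,8^{-j/16}\sqrt{b_j}$ as possible. For each interval, split the symbols outside $G_0$ whose $\hat\lambda_i$ lies in it into classes of $8^j$ symbols and at most one smaller class.
\end{enumerate}
The center of a class $G$ is $\mu_G=\max_{i\in G}\hat\lambda_i$. We say that the pilot \emph{raises an alarm} if $|\hat\Delta_i|>2n^{-1/14}\sqrt{\mu_G}$ for some $G\in\mc G$ and $i\in G$.

\begin{lemma}[Pilot batch]\label{lem:pilot}
There is an absolute constant $C_2$ such that the following statements hold with a probability that tends to $1$ as $n\to\infty$, uniformly in $p$, $q$ and $t$.
\begin{enumerate}
\item[(a)] The number of classes satisfies $|\mc G|\le C_2n^{1/3}$.
\item[(b)] If $p=q$, then there is no alarm.
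\item[(c)] If there is no alarm, then the partition is narrow for $(p,q)$.
\end{enumerate}
\end{lemma}

\subsection{Unbiased Estimation}
We now hold the partition fixed. The kernel $\kappa$ involves the unknown numbers $u_i$, and so we estimate each factor in~\eqref{eq:mmd} from its own batch. Draw four new batches of intensity $tn$ with counts $(X^l_i,Y^l_i)$, $l=0,\ldots,3$. For $G\in\mc G$ and $i\in G$ set
\[
 \hat v_i=\frac{X^0_i-Y^0_i}{t\sqrt{\mu_G}},\qquad \hat u_{i,l}=\frac{X^l_i+Y^l_i-t\mu_G}{t\sqrt{\mu_G}}\quad(l=1,2,3),\qquad \hat S_{G,a}=\frac1{\sqrt{|G|}}\sum_{i\in G}\hat v_i\prod_{l=1}^a\hat u_{i,l}.
\]
Four more batches yield independent copies $\hat v_i'$ and $\hat S'_{G,a}$, and we define
\[
 \hat U=\sum_{G\in\mc G}\left(\sum_{a=0}^3\hat S_{G,a}\hat S'_{G,a}+\frac1{\sqrt{|G|}}\sum_{i\in G}\hat v_i\hat v_i'\right).
\]

\begin{proposition}[Unbiased estimator of the squared MMD]\label{prop:unbiased}
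We have $\EE[\hat U]=M^2$. If the partition is narrow and $t\ge4$, then
\[
 \Var(\hat U)\le\frac{400M^2}{t}+\frac{1600|\mc G|}{t^2}.
\]
\end{proposition}

\begin{remark}[The cost of bias]
Suppose that we used the same four batches twice. For $p=q$ and a narrow partition, the resulting estimator would have mean at least $\sum_G\Var(\hat S_{G,0})\ge|\mc G|/(2t)$. To make this bias small, $t$ would have to be of order $|\mc G|$. In Proposition~\ref{prop:unbiased}, the order $\sqrt{|\mc G|}$ is enough. \qed
\end{remark}

The measure $\Lambda$ is essentially supported on $O(\log^2n)$ points, and so a plug-in estimator suffices for $D$. Draw $t$ new batches of intensity $n$. For $z\ne(0,0)$, let $\hat\Lambda(z)$ be the number of symbols in $G_0$ with count pair $z$, averaged over these batches. Set $\hat D=H(\hat\Lambda,\mathsf S\hat\Lambda)$.

\begin{lemma}[Estimating the rare part]\label{lem:rare-est}
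If the partition is narrow and $n\ge3$, then $\EE[(\hat D-D)^2]\le Cn^{-1/6}\log^2n$.
\end{lemma}

Set $\theta=(10C_1)^{-2}$. Our test rejects if the pilot raises an alarm, if $\hat D>0.04$, or if $\hat U>\theta/2$. In total, its batches require $\Poi(10tn)$ draws from each distribution. To obtain a test of fixed size, we generate all batch sizes in advance and accept outright if they require more than $20tn$ draws from either distribution.

\begin{theorem}[Competitive test]\label{thm:upper}
There is an absolute constant $C_3\ge1$ such that, for $t=\lceil C_3n^{1/6}\rceil$ and all sufficiently large $n$, this test of size $20tn$ is valid and detects every pair with $d_n(p,q)\ge1/4$.
\end{theorem}

\begin{remark}[A stronger benchmark]
The proof of Lemma~\ref{lem:profile} uses the validity of the tailored test only at the single pair $(r,r)$ with $r=(p+q)/2$. Hence Theorem~\ref{thm:main} remains true if the tailored test is also told this null hypothesis and may behave arbitrarily under all others. \qed
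\end{remark}

\section{Concluding Remarks}\label{sec:end}
A factor of order $n^{1/6}$ in sample size is the exact price of not knowing the distributions in closeness testing and in classification. We have fixed the error probability at $1/3$. Majority votes reduce it to any $\delta$ at the cost of a factor $O(\log(1/\delta))$, but we do not claim that this dependence is optimal when the tailored test also has a very small error. Our constants are large and have not been optimized. In particular, the analysis of the pilot batch takes effect only for very large $n$, and we make no claim about the practical performance of the test.

\appendix
\section*{Appendix}
Appendix~\ref{app:perm} proves an auxiliary result on randomly permuted product distributions, and Appendix~\ref{app:proofs} proves the statements of the main text.

\section{Permutation Mixtures}\label{app:perm}
The \emph{permutation mixture} of distributions $Q_1,\ldots,Q_K$ is obtained by drawing once from each of them and listing the results in uniformly random order. Let $\nu$ be a distribution on a countable set, and write $\|\cdot\|_s$ for the $L^s$-norm with respect to $\nu$ or any of its powers. For a tuple $f=(f_1,\ldots,f_K)$ of functions with $\nu$-mean zero, define
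\[
 g_f(z_1,\ldots,z_K)=\frac1{K!}\sum_\pi\prod_{j=1}^K\big(1+f_{\pi(j)}(z_j)\big),
\]
where $\pi$ ranges over the permutations of $[K]$. If $Q_i$ has density $1+f_i$ with respect to $\nu$, then $g_f$ is the density of the permutation mixture with respect to $\nu^{\otimes K}$.

\begin{lemma}[Stability of permutation mixtures]\label{lem:perm}
Suppose that $\sum_if_i=0$, and set $\delta_s^2=\frac1K\sum_i\|f_i\|_s^2$.
\begin{enumerate}
\item[(a)] If $s\ge2$ and $e(s-1)\delta_s\le1/2$, then $\|g_f-1\|_s\le2e^2(s-1)^2\delta_s^2$.
\item[(b)] Let $h_1,\ldots,h_K$ have $\nu$-mean zero, and set $\zeta^2=\frac1K\|\sum_ih_i\|_2^2+\frac1K\sum_i\|h_i\|_2^2$. If $\delta_2\le1/100$ and $\zeta\le1/100$, then $\|g_{f+h}-g_f\|_2\le8\zeta$.
\end{enumerate}
\end{lemma}

For $s=2$, part~(a) is due to Han and Niles-Weed~\cite{hnw} up to constants, and the generating function technique below is close to those of~\cite{roos,hnw}. We use Burkholder's inequality~\cite{burkholder}, which states that $\|\sum_jd_j\|_s\le(s-1)\|(\sum_jd_j^2)^{1/2}\|_s$ for martingale differences $d_j$ and $s\ge2$. By Minkowski's inequality it implies that
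\begin{equation}\label{eq:burk}
 \Big\|\sum_jd_j\Big\|_s^2\le(s-1)^2\sum_j\|d_j\|_s^2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
If $F$ and $F'$ are symmetric functions of $k$ and $k'$ variables, let $F\odot F'$ be the average of $F\otimes F'$ over all orderings of its $k+k'$ variables. This product is commutative and associative, and $\|F\odot F'\|_s\le\|F\|_s\|F'\|_s$. Set $e_k(f)=\sum_{i_1<\dots<i_k}f_{i_1}\odot\dots\odot f_{i_k}$. Expanding the product in the definition of $g_f$ gives
\[
 g_f(z)=1+\sum_{k=1}^K\binom Kk^{-1}\sum_{J\subseteq[K],\,|J|=k}e_k(f)(z_J).
\]
Let $F$ be a symmetric function of $k$ variables that has mean zero in each variable when the others are held fixed. Grouping the terms of $\sum_{|J|=k}F(z_J)$ by the largest element $j$ of $J$ produces martingale differences. Grouping the terms of the $j$-th difference by the second largest element $j'$ again produces martingale differences, now for the filtration generated by $(z_j,z_1,\ldots,z_{j'})$, and so on. Applying~\eqref{eq:burk} $k$ times, we obtain $\|\sum_{|J|=k}F(z_J)\|_s^2\le(s-1)^{2k}\binom Kk\|F\|_s^2$. As $\binom Kk\ge(K/k)^k$, any two tuples $f$ and $f'$ of mean zero functions therefore satisfy
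\begin{equation}\label{eq:expansion}
 \|g_f-g_{f'}\|_s\le\sum_{k=1}^K(s-1)^k\Big(\frac kK\Big)^{k/2}\|e_k(f)-e_k(f')\|_s.
\end{equation}

Consider now the commutative algebra of formal series $A=\sum_{k\ge0}A_k$ with product $\odot$, where $A_k$ is a symmetric function of $k$ variables. For $\omega>0$, the quantity $|A|_\omega=\sum_k\omega^k\|A_k\|_s$ is subadditive and submultiplicative, and $\|A_k\|_s\le\omega^{-k}|A|_\omega$. With $\varphi(x)=(1+x)e^{-x}$ and $e_0=1$, every tuple $f$ satisfies
\begin{equation}\label{eq:gen}
 E(f):=\sum_{k=0}^Ke_k(f)=\prod_{i}(1+f_i)=\exp\Big(\sum_if_i\Big)\prod_i\varphi(f_i)
\end{equation}
in this algebra. Replacing the Taylor coefficients of $\varphi$ by their absolute values gives $\bar\varphi(x)=1+\sum_{j\ge2}(j-1)x^j/j!$. For $x\ge0$ we have
\begin{equation}\label{eq:major}
 \bar\varphi'(x)=xe^x\le2xe^{x^2}\qquad\text{and hence}\qquad\bar\varphi(x)\le e^{x^2}.
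\end{equation}

To prove~(a), we may assume that $\delta_s>0$. As $\sum_if_i=0$, we have $e_1(f)=0$, and~\eqref{eq:gen} and~\eqref{eq:major} give $|E(f)|_\omega\le\exp(\omega^2K\delta_s^2)$. The choice $\omega=\sqrt{k/K}/\delta_s$ yields $(k/K)^{k/2}\|e_k(f)\|_s\le(e\delta_s)^k$. By~\eqref{eq:expansion} with $f'=0$, we conclude that $\|g_f-1\|_s\le\sum_{k\ge2}(e(s-1)\delta_s)^k$, which implies~(a).

To prove~(b), take $s=2$, fix $k\ge1$, and set $\omega=10\sqrt{k/K}$ and $x_i=\omega(\|f_i\|_2+\|h_i\|_2)$. Apply~\eqref{eq:gen} to $f+\tau h$ with $\tau\in[0,1]$, and differentiate in $\tau$. The product rule and~\eqref{eq:major} give
\[
 \Big|\frac{\rm d}{{\rm d}\tau}E(f+\tau h)\Big|_\omega\le\Big(\omega\Big\|\sum_ih_i\Big\|_2+2\sum_i\omega\|h_i\|_2\,x_i\Big)\exp\Big(\omega\Big\|\sum_ih_i\Big\|_2+\sum_ix_i^2\Big).
\]
Here $\omega\|\sum_ih_i\|_2\le10\sqrt k\,\zeta\le k/10$ and $\sum_ix_i^2\le100k(\delta_2+\zeta)^2\le k/25$. By the Cauchy--Schwarz inequality, we also have $\sum_i\omega\|h_i\|_2\,x_i\le2k\zeta$. The right hand side is thus at most $14k\zeta e^k$. Integration over $\tau$ yields
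\[
 (k/K)^{k/2}\|e_k(f+h)-e_k(f)\|_2\le14\,\zeta\,k\,(e/10)^k.
\]
The claim follows from~\eqref{eq:expansion} because $14\sum_{k\ge1}k(e/10)^k<8$.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
Given a valid test, apply it to the third sequence and the draws from $q$, and name $p$ as the source if and only if it rejects. This classifier has the same size as the test and separates every pair that the test detects. It is symmetric if the test is. Hence $n_{\rm cl}\le n_{\rm test}$.

Conversely, take a symmetric classifier of size $n$ that separates $(p,q)$. Run it $108$ times on fresh draws, choosing the source of the third sequence by a fair coin each time. This uses at most $216n$ draws from each distribution. Reject if the fraction of correct answers exceeds $7/12$. An answer is correct with probability $1/2$ if the two distributions coincide, and with probability at least $2/3$ under $(p,q)$. By Chebyshev's inequality, this symmetric test errs with probability at most $12^2/(4\cdot108)=1/3$ in either case. Hence $n_{\rm test}\le216\,n_{\rm cl}$. The last claim follows by applying the first construction to a test that attains $N_{\rm test}(216n)$.
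\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Note that $k^2\le Z\le2k^2$. Fix $\sigma\in\Sigma$, and set $n_0=10^4k^3$. Let $\hat q$ be the empirical distribution of $n_0$ draws from the second distribution. Define $\psi(i)=\sigma_j$ if $|Z\hat q_i-k-j|<1/2$ for some $j\in[k]$, and $\psi(i)=0$ otherwise. Take $n_0$ fresh draws from each distribution, and let $V$ be the average of $\psi$ over the first sample minus its average over the second. Reject if $V>\tau:=k^{-3/2}/8$. This test is symmetric and has size $2n_0$.

Given $\psi$, the variance of $V$ is at most $2/n_0$. So $V$ deviates from its conditional mean by $\tau$ or more with probability at most $2/(n_0\tau^2)<0.02$. The conditional mean vanishes if the two distributions coincide, and hence the test is valid. Under $(p^\sigma,q)$, Chebyshev's inequality gives
\[
 \PP[\psi(i)\ne\sigma_i]\le4Z^2q_i/n_0\le16k^3/n_0\qquad\text{for all }i\in[k].
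\]
By Markov's inequality, with probability at least $0.99$ at most $k/4$ symbols $i\in[k]$ have $\psi(i)\ne\sigma_i$. In that case the conditional mean of $V$ is $\sum_i\psi(i)\sigma_i/(Z\sqrt k)\ge\sqrt k/(2Z)\ge2\tau$. Thus the test detects $(p^\sigma,q)$.

Next, let $Q_L$ be the law of $L$ draws from $p^\sigma$, where $\sigma$ is uniform on $\Sigma$. If $\sigma'$ is an independent copy of $\sigma$, then
\[
 1+\chi^2(Q_L,q^{\otimes L})=\EE\Big[\Big(1+\sum_{i=1}^k\frac{\sigma_i\sigma_i'}{kZ(k+i)}\Big)^L\Big].
\]
The inner sum consists of $k/2$ independent uniform signs with coefficients of at most $2k^{-4}$. The inequalities $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$ bound the expectation by $\exp(L^2/k^7)$. For $L\le k^{7/2}/5$ we thus have $\TV(Q_L,q^{\otimes L})\le\frac12\sqrt{e^{1/25}-1}<0.11$.

Now let $N\le k^{7/2}/10$. On average over $\sigma$, a valid test of size $N$ rejects $(p^\sigma,q)$ with probability at most $1/3+0.11<2/3$. The input of a classifier of size $N$ contains $N$ or $2N$ draws from $p^\sigma$, depending on the source of the third sequence, and its other draws come from $q$. After averaging over $\sigma$, both input laws are within $0.11$ of $q^{\otimes3N}$ in total variation. They are therefore within $0.22<1/3$ of each other, and the classifier cannot separate all of the pairs.
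\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Take a valid symmetric test of size $n$ that detects $(p,q)$, and consider a batch of intensity $2n$. If the batch contains at least $n$ draws from each distribution, apply the test to the first $n$ of each. Otherwise accept. By Chebyshev's inequality, the first case has a probability $\gamma\ge1-4/n\ge3/4$, which does not depend on the distributions. Given the counts, both sequences are in uniformly random order. By symmetry, the conditional probability of rejection is thus a $[0,1]$-valued function of the profile alone. Its expectations under $(p,q)$ and $(r,r)$ differ by at least $\gamma(2/3-1/3)\ge1/4$.
\end{proof}

The proof of Theorem~\ref{thm:metrize} treats the rare symbols (Lemma~\ref{lem:rare}) and the individual classes (Proposition~\ref{prop:class}) separately.

\begin{lemma}[Profile of the rare symbols]\label{lem:rare}
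Suppose that $\lambda_i\le2c_0$ for all $i\in G_0$. Then the laws of the profile of the symbols in $G_0$ under $(p,q)$ and $(r,r)$ are within $0.06+D$ in total variation.
\end{lemma}

\begin{proof}
Assume first that $G_0$ is finite and nonempty, and set $K=|G_0|$. Let $\bar P$ and $\bar R$ be the averages of $P_i$ and $R_i$ over $G_0$. We apply Lemma~\ref{lem:perm}(a) with $s=2$, $\nu=\bar P$ and $f_i=P_i/\bar P-1$. As $P_i(x,y)\le(2c_0)^{x+y}/(x!\,y!)$, we have
\[
 \delta_2^2=\sum_{z:\bar P(z)>0}\frac{\frac1K\sum_iP_i(z)^2}{\bar P(z)}-1\le\sum_z\max_iP_i(z)-1\le e^{4c_0}-1.
\]
Hence $e\delta_2\le1/2$, and the permutation mixture of the $P_i$ is within $e^2(e^{4c_0}-1)<0.03$ of $\bar P^{\otimes K}$ in total variation. The same argument applies to the $R_i$. Moreover,
\[
 \TV^2(\bar P^{\otimes K},\bar R^{\otimes K})\le KH^2(\bar P,\bar R)=H^2(K\bar P,K\bar R)=D^2,
\]
where the last equality holds because $P_i(0,0)=R_i(0,0)$ and $\mathsf SP_i=R_i$. The profile is a function of the randomly ordered count pairs, and so the claim follows from the triangle inequality.

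If $G_0$ is infinite, exhaust it by finite sets $J$. Under both pairs, the profiles of $J$ and $G_0$ differ with probability at most $\sum_{i\in G_0\setminus J}\lambda_i$, which tends to $0$. The same sum bounds the $\ell^1$-distance, and thus the squared Hellinger distance, between their expected profiles. The inequality therefore passes to the limit.
\end{proof}

\begin{proposition}[Profile of a class]\label{prop:class}
There are absolute constants $\eta\in(0,10^{-3}]$ and $C_1>0$ with the following property. Let $G$ be a class of an $\eta$-narrow partition, and let $\mathbf P_G$ and $\mathbf R_G$ be the permutation mixtures of $(P_i)_{i\in G}$ and $(R_i)_{i\in G}$. Then $H^2(\mathbf P_G,\mathbf R_G)\le C_1^2\,m_G$.
\end{proposition}

\begin{proof}
Write $K=|G|$ and $w=\eta K^{-1/16}$. All sums over $i$ range over $G$, and the constants $C$ do not depend on $\eta\in(0,10^{-3}]$.

\emph{Step 1: Recentering.} Let $\mu$ be the geometric mean of the $\lambda_i$. It lies between their minimum and their maximum, and so $\beta=(\mu-\mu_G)/\sqrt{\mu_G}$ satisfies $|\beta|\le w$. As $w/\sqrt{c_0}<0.04$, we have $\mu\ge0.96\mu_G\ge c_0/2$. Replacing the center $\mu_G$ by $\mu$ changes $(u_i,v_i)$ into $\alpha(u_i-\beta,v_i)$, where $\alpha=\sqrt{\mu_G/\mu}\le3/2$. By the binomial theorem, this increases $m_G$ by at most an absolute factor. From now on $u_i$, $v_i$ and $m=m_G$ refer to the center $\mu$, so that $|u_i|,|v_i|\le3w$, and it suffices to prove that $H^2(\mathbf P_G,\mathbf R_G)\le Cm$. As $H^2\le2$, we may assume that $m\le10^{-6}$.

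\emph{Step 2: The null densities.} Let $R_*$ be the law of two independent $\Poi(\mu/2)$ variables, and let $T$ denote their sum. Let $L_{u,v}$ be the density with respect to $R_*$ of two independent Poisson variables with means $(\mu+\sqrt\mu(u+v))/2$ and $(\mu+\sqrt\mu(u-v))/2$. Then $P_i$ has density $L_{u_i,v_i}$, and $R_i$ has density $L_{u_i,0}=e^{W_i}$, where
\[
 W_i=(T-\mu)\log\rho_i-\mu(\rho_i-1-\log\rho_i)\qquad\text{and}\qquad\rho_i=\frac{\lambda_i}\mu=1+\frac{u_i}{\sqrt\mu}\in\Big[\frac12,\frac32\Big].
\]
On this interval we have $|\log\rho|\le2|\rho-1|$ and $0\le\rho-1-\log\rho\le(\rho-1)^2$. By the choice of $\mu$, we also have $\sum_i\log\rho_i=0$. Jensen's inequality thus shows that the density $\bar L$ of $\nu=\frac1K\sum_iR_i$ with respect to $R_*$ satisfies
\begin{equation}\label{eq:half}
 \bar L\ge\exp\Big(\frac1K\sum_iW_i\Big)\ge e^{-9w^2}\ge\frac12.
\end{equation}
With $\tilde T=(T-\mu)/\sqrt\mu$ we have $|W_i|\le3w(2|\tilde T|+1)$. Under $R_*$, we have $\log\EE[e^{\pm\tilde T}]=\mu(e^{\pm1/\sqrt\mu}-1\mp1/\sqrt\mu)\le\frac12e^{1/\sqrt\mu}\le C$. The bound $|e^{W_i}-1|\le|W_i|e^{|W_i|}$ and $w\le10^{-3}$ imply that $|e^{W_i}-1|^8\le Cw^8e^{|\tilde T|}$, and hence $\|L_{u_i,0}-1\|_{L^8(R_*)}\le Cw$. Define
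\[
 f_i=\frac{L_{u_i,0}-\bar L}{\bar L}\qquad\text{and}\qquad h_i=\frac{L_{u_i,v_i}-L_{u_i,0}}{\bar L}.
\]
These functions have $\nu$-mean zero, and $\sum_if_i=0$. The densities of $\mathbf R_G$ and $\mathbf P_G$ with respect to $\nu^{\otimes K}$ are $g_f$ and $g_{f+h}$. By~\eqref{eq:half},
\begin{equation}\label{eq:fnorm}
 \|f_i\|_{L^2(\nu)}\le\|f_i\|_{L^8(\nu)}\le2\|L_{u_i,0}-\bar L\|_{L^8(R_*)}\le Cw.
\end{equation}

\emph{Step 3: The perturbation.} The inner product in $L^2(\Poi(\gamma))$ of the densities of $\Poi(\gamma+x)$ and $\Poi(\gamma+x')$ equals $e^{xx'/\gamma}$. Hence the inner product of $L_{u,v}$ and $L_{u',v'}$ in $L^2(R_*)$ equals $e^{uu'+vv'}$. Together with~\eqref{eq:half}, this shows that every $J\subseteq G$ satisfies
\begin{equation}\label{eq:fock}
 \Big\|\sum_{i\in J}h_i\Big\|_{L^2(\nu)}^2\le2\sum_{i,j\in J}e^{u_iu_j}(e^{v_iv_j}-1)=2\sum_{a\ge0}\sum_{b\ge1}\frac1{a!\,b!}\Big(\sum_{i\in J}u_i^av_i^b\Big)^2.
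\end{equation}
For $J=G$, each square on the right is at most $Km$. To see this, we distinguish three cases.
\begin{itemize}
\item If $b=1$ and $a\le3$, the bound holds by the definition of $m$.
\item If $b=1$ and $a\ge4$, the Cauchy--Schwarz inequality bounds the square by $K(3w)^8\sum_iv_i^2\le\sqrt K\sum_iv_i^2\le Km$.
\item If $b\ge2$, the square is at most $(\sum_iv_i^2)^2\le Km^2\le Km$.
\end{itemize}
Thus $\frac1K\|\sum_ih_i\|_2^2\le2e^2m$. For $J=\{i\}$, inequality~\eqref{eq:fock} gives $\|h_i\|_2^2\le2e^2v_i^2$, so that $\frac1K\sum_i\|h_i\|_2^2\le2e^2m$ as well. In the notation of Lemma~\ref{lem:perm}, we therefore have $\zeta^2\le30m<10^{-4}$. If $\eta$ is small enough, then~\eqref{eq:fnorm} ensures that $\delta_2\le1/100$, and Lemma~\ref{lem:perm}(b) yields
\begin{equation}\label{eq:l2}
 \|g_{f+h}-g_f\|_2^2\le Cm.
\end{equation}

\emph{Step 4: From $L^2$ to Hellinger.} Let $B=\{g_f<1/2\}$. Outside $B$ we have $(\sqrt{g_{f+h}}-\sqrt{g_f})^2\le2(g_{f+h}-g_f)^2$. By~\eqref{eq:l2}, the complement of $B$ thus contributes at most $Cm$ to $H^2(\mathbf P_G,\mathbf R_G)$.

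If $\eta$ is small enough, then Lemma~\ref{lem:perm}(a) with $s=8$ and~\eqref{eq:fnorm} give $\|g_f-1\|_8\le Cw^2$, and Markov's inequality yields
\begin{equation}\label{eq:bad}
 \mathbf R_G(B)\le\nu^{\otimes K}(B)\le(2Cw^2)^8=(2C\eta^2)^8K^{-1}\le K^{-1}.
\end{equation}
The set $B$ is invariant under permutations of the coordinates. It depends only on the totals $(T_i)_{i\in G}$, because each $f_i$ is a function of the total. By the invariance of $B$ and the joint convexity of $(x,y)\mapsto(\sqrt x-\sqrt y)^2$, the contribution of $B$ to $H^2(\mathbf P_G,\mathbf R_G)$ is at most its contribution to $H^2(\bigotimes_iP_i,\bigotimes_iR_i)$.

The totals have the same law under these two products, and both assign probability $\mathbf R_G(B)$ to $B$. Given the totals, the counts $X_i$ are independent and binomial with $T_i$ trials. Their success probabilities are $(1+\varepsilon_i)/2$ with $\varepsilon_i=\Delta_i/\lambda_i$ under the first product and $1/2$ under the second. For a single trial we have $H^2\le\chi^2=\varepsilon_i^2$. Hence the squared Hellinger distance between the conditional laws is at most $\sum_iT_i\varepsilon_i^2$. By the Cauchy--Schwarz inequality and~\eqref{eq:bad}, the contribution of $B$ is at most
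\[
 \sum_i\varepsilon_i^2\,\EE[T_i\one_B]\le\frac1{\sqrt K}\sum_i\varepsilon_i^2\sqrt{\lambda_i^2+\lambda_i}\le\frac C{\sqrt K}\sum_iv_i^2\le Cm.
\]
The second inequality uses $\lambda_i\ge\mu/2\ge c_0/4$ and $\lambda_i\varepsilon_i^2=\Delta_i^2/\lambda_i\le2v_i^2$. Adding the two contributions completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metrize}]
Take $\eta$ and $C_1$ from Proposition~\ref{prop:class}. The profile of a batch is a function of the profile of the rare symbols and of the lists of count pairs of the classes, each put in an independent random order. These objects are independent under $(p,q)$ as well as under $(r,r)$. Lemma~\ref{lem:rare} and Proposition~\ref{prop:class} therefore imply that
\[
 d_n(p,q)\le0.06+D+\Big(\sum_{G\in\mc G}H^2(\mathbf P_G,\mathbf R_G)\Big)^{1/2}\le0.06+D+C_1M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
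Set $\xi=n^{-1/14}$, and consider the following three events.
\begin{enumerate}
\item[(E1)] $\sum_i\hat\lambda_i\le3n$.
\item[(E2)] $|\hat\lambda_i-\lambda_i|\le\xi\sqrt{\lambda_i}$ and $|\hat\Delta_i-\Delta_i|\le\xi\sqrt{\lambda_i}$ for all $i$ with $\lambda_i\ge c_0/2$.
\item[(E3)] $\hat\lambda_i\le c_0$ for all $i$ with $\lambda_i<c_0/2$.
\end{enumerate}
The sum in (E1) has mean $2n$ and variance $2n/t$, and so (E1) fails with probability at most $2/n$. After centering, the pilot counts $X_i\pm Y_i$ have a logarithmic moment generating function of at most $t\lambda_is^2$ for $|s|\le1$. For large $n$ we may take $|s|=\xi/(2\sqrt{\lambda_i})$ in Chernoff's bound. At most $4n/c_0$ symbols occur in (E2), and so this event fails with probability at most $(16n/c_0)e^{-t\xi^2/4}$, where $t\xi^2\ge n^{1/42}$. Finally, if $\lambda_i<c_0/2$ and $T\sim\Poi(t\lambda_i)$, then
\[
 \PP[T>c_0t]\le\frac{\EE[T\one_{T>c_0t}]}{c_0t}=\frac{\lambda_i}{c_0}\,\PP[T+1>c_0t]\le C\lambda_ie^{-ct}.
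\]
Hence (E3) fails with probability at most $Cne^{-ct}$. All three bounds tend to $0$ uniformly. We now assume that the three events occur and that $n$ is large.

By (E1), step~(i) creates at most $3n^{1/3}$ classes. In step~(ii), only indices $j$ with $4b_j>c_0$ matter. There are $O(\log n)$ of them, and they satisfy $8^j\le Cn$. For each such $j$, the number of classes with exactly $8^j$ symbols is at most $3n/(8^jb_j)=3\cdot2^{-j}n^{1/3}$. The number of smaller classes is bounded by the number of intervals, which is at most $1+(6/\eta)2^{-13j/16}n^{1/3}$. Summation over $j$ proves~(a).

By (E2), every symbol with $\lambda_i\ge c_0/2$ satisfies $\lambda_i\le2\hat\lambda_i$. In particular, $\lambda_i\le2c_0$ on $G_0$. Now let $i$ belong to a class $G$. By (E3) we have $\lambda_i\ge c_0/2$, and thus $\lambda_i\le2\mu_G$. Both errors in (E2) are therefore at most $2\xi\sqrt{\mu_G}$. If $p=q$, then $\Delta_i=0$, and~(b) follows. If there is no alarm, then $|v_i|\le4\xi$. The construction of the classes also ensures that $|\hat\lambda_i-\mu_G|\le\frac\eta2|G|^{-1/16}\sqrt{\mu_G}$, and hence $|u_i|\le2\xi+\frac\eta2|G|^{-1/16}$. As $|G|\le Cn$, we have $4\xi\le\eta|G|^{-1/16}$ for large $n$. This proves~(c).
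\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbiased}]
The variables $\hat v_i$ and $\hat u_{i,l}$ are mutually independent across symbols and batches, and their means are $v_i$ and $u_i$. Hence $\EE[\hat S_{G,a}]=|G|^{-1/2}\sum_{i\in G}u_i^av_i$, and~\eqref{eq:mmd} shows that $\EE[\hat U]=M^2$.

For a narrow partition, each of these variables has variance $\lambda_i/(t\mu_G)\le2/t$, and its second moment is at most $1$ if $t\ge4$. The variance of a product of independent variables with second moments of at most $1$ is at most the sum of their variances. Thus $\Var(\hat S_{G,a})\le8/t$. If $V'$ is an independent copy of $V$, then $\Var(VV')=2\EE[V]^2\Var(V)+\Var(V)^2$. By independence across classes, we obtain
\[
 \Var\Big(\sum_G\hat S_{G,a}\hat S'_{G,a}\Big)\le\frac{16M^2}t+\frac{64|\mc G|}{t^2}\qquad\text{for }a=0,\ldots,3.
\]
By independence across symbols, we also have
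\[
 \Var\Big(\sum_G\frac1{\sqrt{|G|}}\sum_{i\in G}\hat v_i\hat v_i'\Big)\le\sum_G\frac1{|G|}\sum_{i\in G}\Big(\frac{4v_i^2}t+\frac4{t^2}\Big)\le\frac{4M^2}t+\frac{4|\mc G|}{t^2}.
\]
The estimator $\hat U$ is the sum of these five variables, and so its variance is at most $25$ times the largest of their variances.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare-est}]
As $\mathsf S$ does not increase the Hellinger distance, the triangle inequality gives $|\hat D-D|\le2H(\hat\Lambda,\Lambda)$. The variable $t\hat\Lambda(z)$ is a sum of independent indicators with mean $t\Lambda(z)$, and so $\Var(\hat\Lambda(z))\le\Lambda(z)/t$. The inequality $(\sqrt x-\sqrt y)^2\le\min\{(x-y)^2/y,\,x+y\}$ then implies that
\[
 \EE[H^2(\hat\Lambda,\Lambda)]\le\sum_z\min\{1/t,\,2\Lambda(z)\}.
\]
Set $J=\lceil\log n\rceil$. The pairs $z=(x,y)$ with $x+y\le J$ contribute at most $(J+1)^2/t$. As $\PP[T_i>J]\le\lambda_i^{J+1}$, the other pairs contribute at most $2\sum_{i\in G_0}\lambda_i^{J+1}\le4n(2c_0)^J\le4n^{-5}$. The claim follows because $t\ge n^{1/6}$.
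\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All $o(1)$ terms below tend to $0$ as $n\to\infty$, uniformly in $p$ and $q$. The cap of $20tn$ draws changes the decision with probability $o(1)$, and so we analyze the test without it. We condition on a pilot batch that satisfies the conclusions of Lemma~\ref{lem:pilot}, which excludes another event of probability $o(1)$. The other batches are independent of the pilot. Choose $C_3\ge1$ such that $6400\,C_2/(C_3\theta)^2\le1/10$.

If $p=q$, then there is no alarm, the partition is narrow, and $D=M=0$. By Lemma~\ref{lem:rare-est} we have $\PP[\hat D>0.04]=o(1)$. Proposition~\ref{prop:unbiased} and Chebyshev's inequality give $\PP[\hat U>\theta/2]\le6400|\mc G|/(t\theta)^2\le1/10$. Hence the test is valid for large $n$.

Suppose now that $d_n(p,q)\ge1/4$. If there is an alarm, the test rejects. Otherwise the partition is narrow, and Theorem~\ref{thm:metrize} gives $D+C_1M\ge0.19$. Thus $D\ge0.09$ or $M^2\ge\theta$. In the first case, Lemma~\ref{lem:rare-est} shows that $\PP[\hat D\le0.04]=o(1)$. In the second case,
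\[
 \PP[\hat U\le\theta/2]\le\frac{4\Var(\hat U)}{M^4}\le\frac{1600}{t\theta}+\frac{6400|\mc G|}{(t\theta)^2}\le\frac1{10}+o(1).
\]
Hence the test detects $(p,q)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:profile}, the test of Theorem~\ref{thm:upper} with $2n$ in place of $n$ detects every pair with $n_{\rm test}(p,q)\le n$. Thus $N_{\rm test}(n)\le Cn^{7/6}$, and Lemma~\ref{lem:equiv} gives $N_{\rm cl}(n)\le Cn^{7/6}$.

For the lower bounds, let $k$ be the largest even integer with $2\cdot10^4k^3\le n$. By Proposition~\ref{prop:lower} and Lemma~\ref{lem:equiv}, all pairs of Example~\ref{ex:hard} satisfy $n_{\rm cl}\le n_{\rm test}\le n$. Proposition~\ref{prop:lower} then shows that $N_{\rm test}(n)$ and $N_{\rm cl}(n)$ both exceed $k^{7/2}/10\ge cn^{7/6}$.
\end{proof}

\end{document}
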